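# Optimal Coverage Rates for Perfect Selective Classification with Linear Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider *perfect selective classification*, in which a classifier may reject instances but must never err. El-Yaniv and Wiener (2010) proved that, for linear classifiers over a Gaussian mixture in $\mathbb R^d$, the rejected mass after $m$ examples is $O((\log m)^{d^2}/m)$. Later work reduced the exponent to $d-1$. We show that the optimal exponent is $(d-1)/2$. More precisely, we determine the minimax expected rejection mass up to universal constants, for every sample size, dimension and number of components. In each fixed dimension we also obtain the optimal dependence on the confidence parameter, and we show that tolerating a risk of $1/(64m)$ does not improve the rate.

**Keywords:** selective classification, perfect learning, risk-coverage trade-off, Gaussian mixtures, halfspace depth

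## 1. Introduction

This paper determines how much of the domain a linear classifier must reject in order to be certain of its predictions. In the noise-free model the best strategy is known: predict only where all hypotheses consistent with the training sample agree. The difficulty is to evaluate its coverage.

El-Yaniv and Wiener (2010) showed that for linear classifiers the coverage can be zero under an unfavorable distribution. Their central positive result is a compression-based guarantee (their Theorem 21), which culminates in a coverage bound for every Gaussian mixture and every linear target (their Corollary 33). The compression step has since been freed of its logarithmic losses. Even so, the best resulting rejection rate is $(\log m)^{d-1}/m$, while the known lower bound has order $(\log m)^{(d-1)/2}/m$. Both estimates hide factors that depend on the dimension.

We close this gap. Rather than count the training points that determine the version space, we examine one test point at a time and ask how much risk a hypothesis must incur in order to mislabel it. We show that, in this sense, no linear target is harder under a Gaussian than the constant target, apart from a universal factor. This leads to matching positive and negative results in all dimensions.

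## 2. Perfect Learning: Preliminary Definitions

Fix $d\ge2$. Let $\mathcal F$ be the class of linear classifiers on $\mathbb R^d$. Each $f\in\mathcal F$ is given by an affine function $\ell\not\equiv0$, with $f(x)=+1$ if $\ell(x)\ge0$ and $f(x)=-1$ otherwise. The two constant classifiers are included. A sample $S_m$ consists of $m$ independent points from a distribution $P$, labeled by a target $f^*\in\mathcal F$. We write $R(f)\triangleq P(f\ne f^*)$.

A *selective classifier* $(f,g)$ outputs $f(x)$ with probability $g(x)$ and otherwise rejects $x$. Its *coverage* is $\Phi(f,g)\triangleq\mathbf E[g(X)]$. Its *risk* $R(f,g)$ is its error probability conditional on acceptance.

**Definition 1 (rejection region)** *The rejection region $D(S)$ of a sample $S$ is the set of points on which two hypotheses consistent with $S$ disagree. The consistent selective strategy (CSS) rejects $D(S)$ and outputs the unanimous label elsewhere. Its rejection mass is*
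$$\Delta_m\triangleq P(D(S_m))=1-\Phi(f,g).$$

CSS has zero risk. No strategy that guarantees zero risk for all distributions and targets has larger coverage (El-Yaniv and Wiener, 2010, Theorem 7), so lower bounds on $\Delta_m$ apply to every perfect learner. Note also that $D(S)$ can only shrink when examples are added to $S$.

Let $\mathcal M_{k,d}$ be the set of mixtures of at most $k$ Gaussians in $\mathbb R^d$, with arbitrary weights, means and non-singular covariances. Throughout, $G$ has the standard Gaussian distribution $\mathcal N$ on $\mathbb R^d$, and $\xi$ is an exponential variable with mean one. The one-dimensional standard Gaussian density and upper tail are $\varphi$ and $Q$. We use the standard estimates
$$\frac{r\varphi(r)}{1+r^2}\le Q(r)\le\min\left\{\frac{2\varphi(r)}{1+r},\ e^{-r^2/2}\right\},\qquad r\ge0.\tag{1}$$
The symbols $c,C$ denote positive universal constants, and $c_d,C_d$ denote positive constants depending only on $d$. Their values may change between occurrences.

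**Definition 2 (Gaussian wet part)** *For $\varepsilon\ge0$, let $W(\varepsilon)=W_d(\varepsilon)\triangleq\Pr(Q(|G|)\le\varepsilon)$.*

Thus, if a halfspace at distance $r$ from the origin has mass $\varepsilon$, then $W(\varepsilon)$ is the mass outside the ball of radius $r$. The following lemma is proved in the appendix.

**Lemma 3 (properties of $W$)** *The function $W$ is nondecreasing and concave, with $W(0)=0$ and $W(1/2)=1$. In particular, $W(t\varepsilon)\le tW(\varepsilon)$ for $t\ge1$. Moreover,*
$$W(\varepsilon)\ge\tfrac18\min\{1,\ \varepsilon e^{d/4}\},\tag{2}$$
*and for $0<\varepsilon\le1$,*
$$c_d\,\varepsilon\left(\ln\frac e\varepsilon\right)^{(d-1)/2}\le W(\varepsilon)\le C_d\,\varepsilon\left(\ln\frac e\varepsilon\right)^{(d-1)/2}.\tag{3}$$

## 3. Contributions

For fixed $k$ and $d$, Corollary 33 of El-Yaniv and Wiener (2010) states that with probability at least $1-\delta$,
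$$\Phi(f,g)\ge1-O\left(\frac{(\log m)^{d^2}}{m\,\delta^{(d+3)/2}}\right).$$
Combining their compression set estimate with the bound of Hanneke and Kontorovich (2021) gives rejection mass $O((\log m)^{d-1}/m)$ at fixed confidence. This is the best previous target-independent rate that we know.

Our main result (Theorems 9 and 17) is that for all $d\ge2$ and $k,m\ge1$,
$$c\,W_d\!\left(\frac{kd}m\right)\ \le\ \sup_{P\in\mathcal M_{k,d},\ f^*\in\mathcal F}\mathbf E[\Delta_m]\ \le\ C\,W_d\!\left(\frac{kd}m\right).\tag{4}$$
The constants are universal, so (4) is informative in high dimension as well. For example, by (2), the worst-case rejection mass stays above a universal constant for all $m\le kd\,e^{d/4}$.

We then turn to the confidence parameter. Theorem 13 states that for $m\ge k$, with probability at least $1-\delta$,
$$\Phi(f,g)\ge1-\frac{C_d}m\left[k\left(\ln\frac{em}k\right)^{(d-1)/2}+\ln\frac1\delta\right].\tag{5}$$
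By Theorem 17, this is optimal jointly in $m$, $k$ and $\delta$ whenever it is non-trivial and $\delta$ is below a universal constant.

The remaining logarithm comes from components that are labeled almost entirely one way. Corollary 10 shows that once every component is sufficiently represented on both sides of the target, the rate is $O(kd^{3/2}/m)$. This holds for mixtures of arbitrary log-concave densities.

Finally, Theorem 18 extends the negative result from perfect learning to the risk-coverage (RC) trade-off. Every learner with expected risk at most $1/(64m)$ must reject at the rate of the first term in (5), up to a factor depending on $d$. Full coverage is known to be achievable at expected risk $(d+1)/(m+1)$. In fixed dimension, the optimal RC curve for Gaussian mixtures is therefore a single step, up to constant factors on each axis.

## 4. Perfect Learning with Arbitrary Distributions

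In this section $P$ is any Borel probability measure on $\mathbb R^d$. We reduce the analysis of CSS to a deterministic quantity.

**Definition 4 (label depth)** *The label depth of a point $x$, and the depth profile of $(P,f^*)$, are*
$$\alpha(x)\triangleq\inf\{R(f):f\in\mathcal F,\ f(x)\ne f^*(x)\},\qquad A(\varepsilon)\triangleq P(\alpha(X)\le\varepsilon).$$

The sets $\{\alpha<\varepsilon\}$ are projections of Borel sets, so $\alpha$ is measurable for the completion of $P$. For a constant target, $\alpha$ is Tukey's halfspace depth. The next lemma is a labeled version of an estimate of Hayakawa et al. (2023), and it uses their device of following the minimum-norm point of a convex hull.

**Lemma 5 (pointwise rejection)** *For every $x$ and $m$,*
$$\Pr(x\in D(S_m))\le\exp\left(1-\frac{m\,\alpha(x)}{6d}\right).$$

**Proof** Assume $\alpha(x)>0$. In $\mathbb R^{d+1}$, put $Z_0\triangleq-f^*(x)\,(x,1)$, and put $Z_i\triangleq y_i(x_i,1)$ for the training examples $(x_i,y_i)$. A finite separable sample can be strictly separated by a small shift of the threshold. Hence $x\in D(S_n)$ exactly when the minimum-norm point $v_n$ of $\operatorname{conv}\{Z_0,\dots,Z_n\}$ is nonzero.

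Suppose $v_n\neq0$. Then $\langle v_n,Z_i\rangle\ge|v_n|^2>0$ for $0\le i\le n$. The classifier with coefficient vector $v_n$ therefore mislabels $x$, and its risk is at least $\alpha(x)$. If it errs on example $n+1$, then $\langle v_n,Z_{n+1}\rangle\le0$, which forces $v_{n+1}\ne v_n$.

By Carathéodory's theorem, $v_{n+1}$ is a convex combination of at most $d+2$ of the $Z_i$, and deleting any other training vector leaves it unchanged. By exchangeability,
$$\alpha(x)\Pr(x\in D(S_n))\le\Pr(v_{n+1}\ne v_n)\le\frac{d+2}{n+1}.$$
Take $n=\lfloor e(d+2)/\alpha(x)\rfloor\le6d/\alpha(x)$, so that $\Pr(x\in D(S_n))\le1/e$. A point rejected by $S_m$ is rejected by each of $\lfloor m/n\rfloor$ independent blocks of size $n$. This has probability at most $e^{1-m/n}$. ■

**Theorem 6 (depth-dependent coverage guarantee)** *For every $P$, $f^*$ and $m\ge1$,*
$$\mathbf E[\Delta_m]\le\mathbf E\left[A\left(\frac{6d(1+\xi)}m\right)\right].$$

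**Proof** Since $\min\{1,e^{1-t}\}=\Pr(1+\xi\ge t)$, Lemma 5 gives
$$\Pr(x\in D(S_m))\le\Pr\big(\alpha(x)\le6d(1+\xi)/m\big).$$
Integrate with respect to $P$. ■

## 5. Perfect Learning with Gaussian Mixtures

We now bound the depth profile. The *minority region* $H$ of the target is the less probable of its two label classes, with ties broken arbitrarily, and $p\triangleq P(H)$. Points whose label depth is much smaller than $p$ lie in a thin wedge around the decision boundary. The following lemma, proved in the appendix, quantifies this uniformly in $p$.

**Lemma 7 (boundary geometry)** *Let $P$ have a log-concave density and let $p>0$. There are affine coordinates $x=(u,z)\in\mathbb R\times\mathbb R^{d-1}$, with $f^*(x)=+1$ iff $u\ge0$, such that*

*(a) $\alpha(x)\ge c\,p\min\{1,\ |u|/(1+|z|)\}$ for every $x$;*

*(b) $P\big(|u|\le r(1+|z|)\big)\le C\,p\,r\sqrt d\,e^{Cr^2d}$ for $0<r\le c$.*

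Combining the two parts, we obtain universal constants $c_0,C_0$ such that
$$A(\varepsilon)\le C_0\sqrt d\,\varepsilon\exp\left(C_0\,d\,\varepsilon^2/p^2\right),\qquad0<\varepsilon\le c_0p.\tag{6}$$
This estimate remains valid up to a *universal* fraction of $p$. There its right-hand side is exponential in $d$, but with a rate that can be made smaller than the rate in (2). This is why the next comparison loses no factor depending on $d$.

**Lemma 8 (Gaussian depth profile)** *For every $P\in\mathcal M_{k,d}$, $f^*\in\mathcal F$ and $\varepsilon>0$, we have $A(\varepsilon)\le C\,W(k\varepsilon)$.*

**Proof** First let $k=1$. By affine invariance we may take $P=\mathcal N$. Fix a universal $c_1\in(0,c_0]$ with $C_0c_1^2\le1/8$.

If $\varepsilon\le c_1p$, then (6), the inequality $\sqrt d\le2e^{d/8}$, and (2) give
$$A(\varepsilon)\le\min\{1,\ 2C_0\,\varepsilon e^{d/4}\}\le C\,W(\varepsilon).$$

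Suppose instead that $\varepsilon>c_1p$, which includes the case $p=0$. Every halfspace containing $x$ has mass at least $Q(|x|)$. Hence $Q(|x|)\le p$ for $x\in H$. If $x\notin H$ and $f$ mislabels $x$, then the region where $f$ outputs the minority label contains $x$ and has mass at most $p+R(f)$. In both cases $Q(|x|)\le p+\alpha(x)$. Therefore
$$A(\varepsilon)\le W(p+\varepsilon)\le(1+1/c_1)\,W(\varepsilon).$$

Now let $P=\sum_iw_iP_i$ with $w_i>0$, and let $\alpha_i,A_i$ refer to $(P_i,f^*)$. Since $P\ge w_iP_i$, we have $\alpha\ge w_i\alpha_i$, and so
$$A(\varepsilon)\le\sum_iw_iA_i(\varepsilon/w_i).\tag{7}$$
By the case $k=1$ and concavity, this is at most $C\sum_iw_iW(\varepsilon/w_i)\le C\,W(k\varepsilon)$. ■

**Theorem 9 (guaranteed coverage)** *Let $P\in\mathcal M_{k,d}$, $f^*\in\mathcal F$ and $m\ge1$. The classifier $(f,g)$ chosen by CSS has zero risk and satisfies*
$$\mathbf E[\Phi(f,g)]\ge1-C\,W_d(kd/m).$$

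**Proof** Theorem 6, Lemma 8 and Jensen's inequality give
$$\mathbf E[\Delta_m]\le C\,W(12kd/m)\le12C\,W(kd/m).$$ ■

**Corollary 10 (target-dependent coverage guarantee)** *Let $P=\sum_{i=1}^kw_iP_i$, where each $P_i$ has a log-concave density. Let $p_i$ be the minority mass of $f^*$ under $P_i$, and suppose $\kappa\triangleq\min_iw_ip_i>0$. Then*
$$\mathbf E[\Delta_m]\le\frac{Ckd^{3/2}}m+\exp\left(1-\frac{c\,\kappa m}{d^{3/2}}\right).$$

**Proof** By (6) and (7), $A(\varepsilon)\le Ck\sqrt d\,\varepsilon$ for $\varepsilon\le c_0\kappa/\sqrt d$. Use $A\le1$ for larger $\varepsilon$ and apply Theorem 6. ■

For a Gaussian mixture, every non-constant target has $\kappa>0$.

## 6. High-Confidence Coverage Guarantees

Splitting the sample into blocks would amplify Theorem 9 at the price of a multiplicative $\ln(1/\delta)$. To obtain an additive term, we compare $\Delta_m$ with the missing mass of a discrete distribution. The partition we need is constructed in the appendix.

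**Lemma 11 (Gaussian cells)** *There is a countable Borel partition of $\mathbb R^d$ into cells $K$, each with an associated Borel set $K^*$, such that*

*(a) $\mathcal N(K^*)\le C_d\,\mathcal N(K)$;*

*(b) $\mathcal N(K)\ge c_d\,Q(|x|)$ for every $x\in K$;*

*(c) if a closed halfspace contains $x$, then its interior contains a cell $K$ with $x\in K^*$.*

Put $V(n)\triangleq1+nW(1/n)$ for $n\ge1$, and $V(0)\triangleq1$.

**Lemma 12 (single Gaussian)** *There is $\lambda_d>0$ such that for every Gaussian $P$, every target and every $n\ge0$,*
$$\mathbf E\left[e^{\lambda_dn\Delta_n}\right]\le e^{C_dV(n)}.$$

**Proof** We may take $P=\mathcal N$ and $n\ge1$. By integration of the tail, it suffices to prove
$$\Pr(\Delta_n>t)\le\exp\big(C_dV(n)-c_dnt\big),\qquad t>0.\tag{8}$$

Let $\pi_K\triangleq P(K\setminus H)$, and call $K$ *good* if $\pi_K\ge P(K)/2$. The other cells have total mass at most $2p$. Let $I_K$ indicate that $K\setminus H$ contains no sample point, and put $M\triangleq\sum_{K\text{ good}}\pi_KI_K$.

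If $x\in D(S_n)\setminus H$, some consistent hypothesis gives $x$ the minority label. The region where it outputs that label contains no sample point from outside $H$. By Lemma 11(c), $x\in K^*$ for some cell with $I_K=1$. Part (a) then gives a constant $B_d$ such that
$$\Delta_n\le B_d(p+M).\tag{9}$$

The sets $K\setminus H$ are disjoint. Hence any finite family of them is missed by the sample with probability at most $\prod e^{-n\pi_K}$, the product being over that family. Expanding $e^{nM/2}=\prod_{K\text{ good}}\big(1+(e^{n\pi_K/2}-1)I_K\big)$ and using $e^y-1\le ye^y$, we get
$$\mathbf E[e^{nM/2}]\le\prod_{K\text{ good}}\left(1+(e^{n\pi_K/2}-1)e^{-n\pi_K}\right)\le\exp\Big(\frac n2\sum_{K\text{ good}}\pi_Ke^{-n\pi_K/2}\Big).$$
By Lemma 11(b) and concavity of $W$, the last sum is at most
$$\sum_KP(K)e^{-nP(K)/4}\le\mathbf E\left[e^{-c_dnQ(|G|)}\right]=\mathbf E\left[W\left(\frac\xi{c_dn}\right)\right]\le C_dW(1/n).$$
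Together with (9) and Markov's inequality, this proves (8) for $t\ge2B_dp$.

Now let $t<2B_dp$, so that $p>0$, and use the coordinates of Lemma 7. Set $s\triangleq\beta_dt/p$, where $\beta_d>0$ is a small constant. Then $s<2B_d\beta_d$, and we may assume $s\le1$. Each of the $4(d-1)$ points $(\pm s,\pm e_j)$, where the $e_j$ are the coordinate vectors of $\mathbb R^{d-1}$, has label depth at least $cps/2$. By Lemma 5, with probability at least $1-4d\,e^{1-c_dnt}$, none of these points is rejected.

On this event, every consistent $\ell(u,z)=au+\langle b,z\rangle+b_0$ satisfies $|b_0|+|b_j|\le as$ for $1\le j\le d-1$. Thus $a>0$ and
$$|\langle b,z\rangle+b_0|\le as\sqrt d\,(1+|z|).$$
It follows that $D(S_n)\subseteq\{|u|\le s\sqrt d\,(1+|z|)\}$. If $\beta_d$ is small enough, Lemma 7(b) bounds the mass of this wedge by $Cpsd\le t$. This proves (8) in the remaining range. ■

**Theorem 13 (high-confidence coverage guarantee)** *Let $P\in\mathcal M_{k,d}$, $f^*\in\mathcal F$, $m\ge k$ and $0<\delta<1$. The classifier chosen by CSS has zero risk and satisfies (5) with probability at least $1-\delta$.*

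**Proof** Write $P=\sum_iw_iP_i$, and generate each example by first drawing its component. Let $S^{(i)}$ be the subsample from component $i$, let $N_i$ be its size, and put $\Delta^{(i)}\triangleq P_i(D(S^{(i)}))$. Since $D(S_m)\subseteq D(S^{(i)})$,
$$m\Delta_m\le\sum_imw_i\Delta^{(i)}\le2\sum_iN_i\Delta^{(i)}+\sum_{i:\,N_i<mw_i/2}mw_i.\tag{10}$$

Concavity of $W$ gives $k\le mW(k/m)$ and
$$\sum_iV(N_i)\le k+mW(k/m)\le2mW(k/m).$$
Given the counts, the $\Delta^{(i)}$ are independent. By Lemma 12 and Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_iN_i\Delta^{(i)}\le C_d\big(mW(k/m)+\ln(2/\delta)\big).$$

If the last sum in (10) exceeds $y$, then some set of components has expected count above $y$ and receives less than half of it. By the Chernoff bound and a union bound, this has probability at most $2^ke^{-y/8}$. Take $y=8(k+\ln(2/\delta))$, combine the two estimates, and apply (3). ■

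## 7. Non-achievable Coverage

The negative results use a mixture of flat Gaussians tangent to the unit sphere. In such a mixture, examples from one component give no information about the outward side of another.

**Definition 14 (flat mixture)** *Fix distinct unit vectors $\mu_1,\dots,\mu_k$, and let $\Pi_i$ be the orthogonal projection onto $\mu_i^\perp$. For $\eta>0$, define*
$$\Psi_i(x)\triangleq\mu_i+\eta\,\Pi_ix+\eta^2\langle x,\mu_i\rangle\mu_i.$$
*Let $P_i$ be the law of $\Psi_i(G)$, and let $P^\eta\triangleq\frac1k\sum_iP_i\in\mathcal M_{k,d}$. A halfspace $J=\{x:\langle v,x\rangle\ge t\}$ is outward for $i$ if $\langle v,\mu_i\rangle>0$.*

For such a halfspace, $\Psi_i(J)=\{x:\langle v_\eta,x-\mu_i\rangle\ge\eta^2t\}$, where $v_\eta\triangleq\langle v,\mu_i\rangle\mu_i+\eta\,\Pi_iv$. For $j\ne i$ and fixed $x$, as $\eta\to0$,
$$\langle v_\eta,\Psi_j(x)-\mu_i\rangle\to\langle v,\mu_i\rangle\big(\langle\mu_i,\mu_j\rangle-1\big)<0.$$
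Consequently,
$$\Psi_j(x)\notin\Psi_i(J)\quad\text{for all sufficiently small }\eta.\tag{11}$$

### 7.1 Limits of Perfect Learning

A point of Tukey depth $1/n$ is easily seen to escape the hull of $n$ examples with constant probability. To match Theorem 9 we need the same conclusion at depth of order $d/n$. We use the following classical inequality.

**Theorem 15 (Gordon, 1988)** *Let $T$ be a nonempty closed subset of the unit sphere of $\mathbb R^n$. Let $Z\in\mathbb R^{j\times n}$, $h\in\mathbb R^n$ and $h'\in\mathbb R^j$ have independent standard Gaussian entries. Then*
$$\mathbf E\min_{\lambda\in T}|Z\lambda|\ge\mathbf E|h'|-\mathbf E\max_{\lambda\in T}\langle h,\lambda\rangle.$$

**Lemma 16 (escape from the hull)** *Let $G_1,\dots,G_n$ be independent copies of $G$. If $nQ(|x|)\le d/350$, then $\Pr(x\notin\operatorname{conv}\{G_1,\dots,G_n\})\ge1/4$.*

**Proof** Assume $n\ge1$, and rotate so that $x=(r,0)$ with $r\ge0$. Write $G_i=(u_i,z_i)$, put $j\triangleq d-1$, and let $Z$ have columns $z_i$. Define
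$$T\triangleq\Big\{\lambda\in[0,\infty)^n:\ |\lambda|=1,\ \sum_i\lambda_i(u_i-r)\ge0\Big\}.$$
If $x$ is in the hull, then $Z\lambda=0$ for some $\lambda\in T$.

Fix $\tau\ge0$. Every $\lambda\in T$ satisfies $\langle h,\lambda\rangle\le|Y|$, where $Y_i\triangleq(h_i+\tau(u_i-r))_+$. Condition on $u=(u_i)$, and put $\omega\triangleq\mathbf E[\,|Y|\mid u]$. If $T\ne\emptyset$, the variable $\min_T|Z\lambda|$ has second moment at most $j$. By Theorem 15 its mean is at least $\sqrt{j/2}-\omega$, since $\mathbf E|h'|\ge\sqrt{j/2}$. The Cauchy–Schwarz inequality gives
$$\Pr(x\notin\operatorname{conv}\{G_i\}\mid u)\ge\frac1j\left(\sqrt{j/2}-\omega\right)_+^2.\tag{12}$$
This also holds when $T$ is empty, since the left-hand side is then one.

We choose $\tau$ so that $\mathbf E[Y_1^2]\le7Q(r)$. If $r<1$, take $\tau=0$, which gives $\mathbf E[Y_1^2]=1/2\le7Q(1)$. If $r\ge1$, take $\tau=r$. The density of $r(u_1-r)$ at $v$ is at most $e^{-v}\varphi(r)/r$, so by (1),
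$$\mathbf E[Y_1^2]\le\frac{\varphi(r)}r\,\mathbf E\int(h_1+v)_+^2e^{-v}\,dv=\frac{2\sqrt e\,\varphi(r)}r\le7Q(r).$$
Hence $\mathbf E[\omega]\le\sqrt{7nQ(r)}\le\sqrt j/5$. By Jensen's inequality, the expectation of the right-hand side of (12) is at least $(1/\sqrt2-1/5)^2>1/4$. ■

**Theorem 17 (non-achievable coverage)** *For all $d\ge2$ and $k,m\ge1$ there is $P\in\mathcal M_{k,d}$ such that, for the target $f^*\equiv-1$,*
$$\mathbf E[\Delta_m]\ge c\,W_d(kd/m).$$
*Moreover, for every $0<\delta\le c$, with probability at least $\delta$,*
$$\Delta_m\ge c\min\left\{1,\ W_d\left(\frac{kd}m\right)+\frac1m\ln\frac1\delta\right\}.$$

**Proof** Draw independent uniform indices $i_0,\dots,i_m\in\{1,\dots,k\}$ and independent standard Gaussians $G_0,\dots,G_m$. For every $\eta$, the points $\Psi_{i_l}(G_l)$ form a test point ($l=0$) and a training sample ($l\ge1$) from $P^\eta$.

Let $L\triangleq\{l\ge1:i_l=i_0\}$. Let $\mathcal E$ be the event that some halfspace outward for $i_0$ contains $G_0$ and no $G_l$ with $l\in L$. On $\mathcal E$, (11) shows that the test point is rejected for all sufficiently small $\eta$. By Fatou's lemma,
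$$\liminf_{\eta\to0}\mathbf E[\Delta_m]\ge\Pr(\mathcal E).$$

If $G_0\notin\operatorname{conv}\{G_l:l\in L\}$, the strictly separating directions form a nonempty open set, so one of them is not orthogonal to $\mu_{i_0}$. Then $\mathcal E$ holds either for $(G_l)_l$ or for the identically distributed $(-G_l)_l$. Also, $|L|\le2m/k$ with probability at least $1/2$. Independently, $Q(|G_0|)\le kd/(700m)$ with probability $W(kd/(700m))$. Lemma 16 now gives
$$\Pr(\mathcal E)\ge\frac12\cdot\frac12\cdot\frac14\,W\left(\frac{kd}{700m}\right)\ge c\,W\left(\frac{kd}m\right).$$
Taking $P=P^\eta$ with $\eta$ small proves the first claim.

The rejection mass of $S_m$ is at most that of either half of the sample. For $m\ge2$, independence of the halves and Theorem 9 give
$$\mathbf E[\Delta_m^2]\le\big(\mathbf E[\Delta_{\lfloor m/2\rfloor}]\big)^2\le C\,W(kd/m)^2.$$
The final bound is trivial for $m=1$. By the Paley–Zygmund inequality, $\Delta_m\ge cW(kd/m)$ with probability at least $c$.

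Finally, since $P$ has a density, some halfspace has mass $1-\delta^{1/m}\ge\frac12\min\{1,\ln(1/\delta)/m\}$. With probability $\delta$ it contains no training point, and then all of it is rejected. The larger of these two lower bounds gives the second claim. ■

### 7.2 Limits of the Risk-Coverage Trade-off

The next result applies to every learner, including one that is randomized, knows $P$, or predicts with classifiers outside $\mathcal F$.

**Theorem 18 (non-achievable risk-coverage trade-off)** *For $m\ge k$ there is $P\in\mathcal M_{k,d}$ with the following property. If a learner satisfies $\mathbf E[R(f,g)]\le1/(64m)$ under $P$ for every target in $\mathcal F$, then for the target $f^*\equiv-1$,*
$$\mathbf E[\Phi(f,g)]\le1-c_d\,\frac km\left(\ln\frac{em}k\right)^{(d-1)/2}.$$

**Proof** Choose $r$ with $Q(r)=k/(8m)$. Then $r>1$, and (1) gives $r^2\ge c\ln(em/k)$. For a unit vector $\theta$, let
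$$J_\theta\triangleq\{x:\langle\theta,x\rangle\ge r\},\qquad B_\theta\triangleq\{x\in J_\theta:|x-\langle\theta,x\rangle\theta|^2\le2d\}.$$
By independence and Markov's inequality, $\mathcal N(B_\theta)\ge Q(r)/2$. Every point of $B_\theta$ makes an angle of at most $\sqrt{2d}/r$ with $\theta$. Packing an open hemisphere therefore gives, for each $i$, a finite set $\Theta_i$ of at least $c_dr^{d-1}$ directions for which the $J_\theta$ are outward for $i$ and the $B_\theta$ are disjoint.

By (11) and dominated convergence, $P^\eta(\Psi_i(J_\theta))\to1/(8m)$ for each $\theta\in\Theta_i$. Fix $\eta$ so that all these masses are at most $1/(4m)$, and let $P=P^\eta$.

Under the target $-1$, let $q_0(x)$, $q_+(x)$ and $q_-(x)$ be the overall probabilities that the learner rejects $x$, outputs $+1$ and outputs $-1$. Fix $i$ and $\theta\in\Theta_i$. Let $q'_-(x)$ be the probability of output $-1$ under the target that is positive exactly on $\Psi_i(J_\theta)$. The two targets label the sample identically with probability at least $3/4$. Thus $q_-\le q'_-+1/4$, and
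$$q_0\ge\tfrac34-q_+-q'_-.$$

On $\Psi_i(B_\theta)$, both $q_+$ and $q'_-$ are probabilities of error. Each has $P$-integral at most $1/(64m)$ over this set, because the unconditional error $R(f,g)\Phi(f,g)$ is at most $R(f,g)$. Since $P_i/k\le P$,
$$\frac1k\int_{\Psi_i(B_\theta)}q_0\,dP_i\ge\frac34\cdot\frac1{16m}-\frac2{64m}=\frac1{64m}.$$
Summing over $\theta\in\Theta_i$ and over $i$ gives $\int q_0\,dP\ge c_dkr^{d-1}/m$. ■

## 8. Related Work

The reject option originates with Chow (1970), and learning with no errors at all was studied by Rivest and Sloan (1988). The formulation used here, the optimality of CSS and the first Gaussian mixture guarantee are due to El-Yaniv and Wiener (2010). They bounded the version space compression set size $\hat n$ by $O((\log m)^{d-1}/\delta)$. Wiener et al. (2015), Hanneke (2016), and Hanneke and Kontorovich (2021) successively improved the passage from $\hat n$ to coverage, arriving at $\Delta_m=O((\hat n+\log(1/\delta))/m)$. These improvements leave the exponent $d-1$ in place.

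For a single Gaussian and a constant target, CSS accepts the convex hull of the sample. The order $(\log m)^{(d-1)/2}/m$ for this case, in fixed dimension, follows from classical results on Gaussian polytopes (Rényi and Sulanke, 1963; Affentranger and Schneider, 1992). El-Yaniv and Wiener (2012) used such results for lower bounds in active learning. The comparison of random hulls with the wet part goes back to Bárány and Larman (1988), and was extended to general measures by Bárány et al. (2020). Hayakawa et al. (2023) proved the pointwise depth estimate behind Lemma 5. Pafis (2026) gives expectation and tail estimates for the missing mass of a hull under a doubling condition on the wet part. These works on random hulls concern unlabeled samples. The comparison of an arbitrary target with the constant one (Lemma 8) is what allows us to treat classification.

Label depth is a population analogue of the disbelief index of El-Yaniv and Wiener (2011). The ratio $A(\varepsilon)/\varepsilon$ essentially defines the disagreement coefficient (Hanneke, 2007). Friedman (2009) and Hanneke (2014) showed that this coefficient is bounded under regularity assumptions, with a target-dependent bound. The $1/m$ order in Corollary 10 is thus expected, and its contribution is the explicit finite-sample form. Lemma 7(a) adapts the planar projection argument that Balcan and Long (2013) used for homogeneous classifiers. We apply it after conditioning on a slab around the decision boundary.

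Three further devices are borrowed. The cells of Lemma 11 play the role of the Macbeath regions in the cap coverings of Bárány and Larman (1988). The exponential moment bound for the missing mass follows the approach of McAllester and Ortiz (2003). Bounding a Gaussian width by a dual multiplier, as in Lemma 16, is standard in convex recovery (Chandrasekaran et al., 2012).

At the other end of the RC curve, expected risk $(d+1)/(m+1)$ with full coverage follows from Haussler et al. (1994). Jiang (2026) characterizes the distribution-free minimax cost of realizable learning with rejection. For linear classifiers, the zero-error endpoint of that theory allows no vanishing rejection rate, so it does not yield the distribution-dependent rates studied here.

## 9. Concluding Remarks

We determined the optimal expected rejection mass of perfect learning for linear classifiers over Gaussian mixtures, up to universal constants. In each fixed dimension we also determined the optimal high-confidence rate and the shape of the RC curve.

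Two questions about high dimension remain. The constants in Theorems 13 and 18 depend on $d$, and we have not identified their optimal growth. Our results also leave open the shape of the RC curve for risks between $1/(64m)$ and $(d+1)/(m+1)$, a range that widens with the dimension.

## Appendix A.

**Proof of Lemma 3** For $\varepsilon=Q(r)$ with $r>0$, we have $W(\varepsilon)=\Pr(|G|\ge r)$. The density of $|G|$ is $a_dr^{d-1}\varphi(r)$ for a constant $a_d$, so $W'(\varepsilon)=a_dr^{d-1}$. This decreases to zero as $\varepsilon$ increases to $1/2$, and $W=1$ beyond that point. Hence $W$ is concave.

By (1), $r^2\sim2\ln(1/\varepsilon)$ as $\varepsilon\to0$. Integrating $W'$ gives (3) near zero, and continuity and positivity extend it to $(0,1]$.

The Paley–Zygmund inequality gives $\Pr(|G|^2\ge d/2)\ge\frac d{4(d+2)}\ge\frac18$. Since $Q(\sqrt{d/2})\le e^{-d/4}$, we get $W(e^{-d/4})\ge1/8$. Concavity and monotonicity give (2). ■

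Recall that log-concavity is preserved by marginals and by conditioning on convex sets. A distribution is *isotropic* if it has mean zero and identity covariance.

**Lemma 19 (planar log-concave densities)** *Every isotropic log-concave density $\rho$ on $\mathbb R^2$ satisfies $\rho(v)\ge c$ for $|v|\le1/9$, and $\rho(v)\le Ce^{-c|v|}$ for all $v$.*

**Proof** Lovász and Vempala (2007, Theorem 5.14) give universal bounds $\rho\ge a>0$ on this disc and $\rho\le C$ everywhere. If $\rho(v)\ge a/2$, then $\rho\ge a/2$ on the convex hull of $v$ and the disc. This hull has area at least $|v|/9$, so $|v|\le18/a$. Thus $\rho\le\rho(0)/2$ on the circle of radius $19/a$, and log-concavity along rays gives exponential decay outside it. ■

**Proof of Lemma 7** Let $u$ be an affine function defining $f^*$. Choose $t_-<0<t_+$ so that each of $\{t_-\le u\le0\}$ and $\{0\le u\le t_+\}$ has mass $p/2$. Move one endpoint toward zero until $u$ has conditional mean zero on the slab $B=\{t_-\le u\le t_+\}$. Then $p/2\le P(B)\le p$. Rescale $u$ by a positive factor, and complete it to affine coordinates $(u,z)$ in which $P(\cdot\mid B)$ is isotropic.

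For a unit vector $\theta\in\mathbb R^{d-1}$, let $\rho_\theta$ be the log-concave density of $(u,y)=(u,\langle\theta,z\rangle)$ under $P$. Apply Lemma 19 to the corresponding marginal of $P(\cdot\mid B)$. It shows that $B$ contains $\{|u|\le1/9\}$, that
$$\rho_\theta\ge cp\quad\text{on the disc of radius }1/9,\tag{13}$$
and that $\rho_\theta(u,y)\le Cp\,e^{-c|y|}$ for $|u|\le1/9$. For $|u|>1/9$, put $t=9|u|$. Log-concavity gives
$$\rho_\theta(u,y)\le\rho_\theta(0,0)\left(\frac{\rho_\theta(u/t,y/t)}{\rho_\theta(0,0)}\right)^t.$$
Consequently, on the whole plane,
$$\rho_\theta(u,y)\le Cp\,e^{C|u|-c|y|}.\tag{14}$$

*Part (a).* Let $x_0=(u_0,z_0)$ with $u_0\ne0$, and put $\zeta\triangleq\min\{1,|u_0|/(1+|z_0|)\}$. Suppose that $f$, given by $\ell=au+\langle b,z\rangle+b_0$, mislabels $x_0$. Put $U\triangleq\max\{|b|,|b_0|\}$. Since $u_0\,\ell(x_0)\le0$, we have $a|u_0|\le U(1+|z_0|)$, and so $a\le U/\zeta$.

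If $U=0$, then $a<0$ and $R(f)=1$. Otherwise, write $b=|b|\theta$ with $\theta$ a unit vector, and $b_0=\sigma|b_0|$ with $\sigma\in\{\pm1\}$. Consider the rectangle
$$\frac1{40}\le\sigma y\le\frac1{20},\qquad0<-\sigma u<\frac\zeta{40}.$$
On it, $\sigma\ell\ge U/40-a|u|>0$ while $\sigma u<0$, so $f$ errs. The rectangle lies in the disc of (13) and has area $\zeta/1600$. Hence $R(f)\ge cp\,\zeta$.

*Part (b).* For $s>0$ and an integer $q\ge1$, (14) gives
$$P(|u|\le s)\le Cps\,e^{Cs},\qquad\mathbf E\left[\langle\theta,z\rangle^{2q}\,\mathbb I(|u|\le s)\right]\le Cps\,e^{Cs}(Cq)^{2q}.$$
If $h$ is a standard Gaussian vector in $\mathbb R^{d-1}$, then $\mathbf E_h\langle h,z\rangle^{2q}\ge(q/e)^q|z|^{2q}$ and $\mathbf E|h|^{2q}\le(d+2q)^q$. Apply the moment bound with $\theta=h/|h|$, multiply by $|h|^{2q}$, and average over $h$. With $q=\lceil s\rceil$, the factor $Ce^{Cs}$ can be absorbed, and we obtain
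$$\mathbf E\left[|z|^{2q}\,\mathbb I(|u|\le s)\right]\le ps\,\big(Cq(d+q)\big)^q.\tag{15}$$

Put $\tau\triangleq r\sqrt d$ and $s_0\triangleq\Lambda(\tau+\tau^2)$, where $\Lambda\ge2$ is a large universal constant. Consider a layer $s/2<|u|\le s$, with $s=2^js_0$ and $j\ge1$. Since $s\ge4r$, the points of the wedge in this layer have $|z|\ge s/(4r)$. By (15) and Markov's inequality, their mass is at most $ps\,\beta^q$, where
$$\beta\triangleq C_1r^2q(d+q)/s^2$$
and $C_1$ is a universal constant that does not depend on $\Lambda$.

If $s\le1$, then $q=1$ and $\beta\le2C_1\tau^2/s^2\le4^{-j}$ for $\Lambda$ large. The layer contributes at most $2^{-j}ps_0$.

If $s>1$, then $q\le2s$ and $\beta\le2C_1\tau^2/s+4C_1r^2$. For $\Lambda$ large and $r$ below a universal constant, this gives both $\beta\le1/2$ and $\beta\le4C_1\tau^2\le s_0$. The layer contributes at most $ps_0\,s\,2^{1-s}$.

Summed over the dyadic values of $s$, the layers contribute at most $Cps_0$. Adding the central slab $\{|u|\le s_0\}$, the wedge has mass at most $Cps_0e^{Cs_0}\le Cp\,\tau e^{C\tau^2}$. ■

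**Proof of Lemma 11** Define a metric and a family of norms by
$$\varrho(x,y)\triangleq|x-y|+\big||x|^2-|y|^2\big|,\qquad\|v\|_x\triangleq|v|+|\langle v,x\rangle|.$$
The identity $|x+v|^2-|x|^2=2\langle v,x\rangle+|v|^2$ gives
$$\tfrac12\|v\|_x\le\varrho(x,x+v)\le2\|v\|_x\qquad\text{for }|v|\le1.\tag{16}$$
It also shows that $\varrho(x,x+v)\le3$ implies $\|v\|_x\le9$.

Take a maximal set of centers with pairwise $\varrho$-distances at least $1/10$. It is locally finite, and hence countable. Let $K_y$ be the Voronoi cell of the center $y$, with ties broken by a fixed enumeration. Let $K_y^*$ be the $\varrho$-ball of radius 3 around $y$. Every point of $K_y$ is within $\varrho$-distance $1/10$ of $y$, and
$$y+\{v:\|v\|_y<1/40\}\ \subseteq\ K_y\ \subseteq\ K_y^*\ \subseteq\ y+\{v:\|v\|_y\le9\}.$$
The outer set has $360^d$ times the volume of the inner one, and the Gaussian density varies by a factor of at most $e^3$ on $K_y^*$. This proves (a).

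The inner set has volume at least $c_d/(1+|y|)$. For $x\in K_y$, it follows that $\mathcal N(K_y)\ge c_d\,\varphi(|x|)/(1+|x|)$. Together with (1), this proves (b).

For (c), let $\theta$ be the inner normal of a closed halfspace containing $x$. Let $a$ maximize $\langle\theta,a\rangle$ subject to $\|a\|_x\le1$, and let $K_y$ be the cell containing $x+a$. By (16), $\varrho(x,y)\le2+1/10$, so $x\in K_y^*$. If $x+a+v\in K_y$, then $\varrho(x+a,x+a+v)\le1/5$. Since $|a|\le1$, (16) gives
$$\|v\|_x\le2\|v\|_{x+a}\le4/5.$$
By the choice of $a$, we have $\langle\theta,a+v\rangle\ge\frac15\langle\theta,a\rangle>0$. Thus $K_y$ lies in the interior of the halfspace. ■
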